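# A central limit theorem for the empirical excess risk

Claude

*Autonomous unpublished manuscript*

**Abstract** By Wilks' theorem, the log-likelihood ratio of a smooth model with many parameters is nearly Gaussian, with a variance comparable to its mean. In general contrast minimization its role is played by the empirical excess risk, for which Boucheron and Massart obtained Gamma-like moment bounds. This paper proves the normal approximation itself. For an arbitrary class of functions, the Wasserstein distance between the supremum of a non-centered empirical process and the Gaussian law with the same mean and variance is bounded in terms of the spread of near-maximizers and the leverage of single observations. The bound assumes no smoothness, convexity or entropy condition, and a variance lower bound holds in the same generality. In every bounded convex model with a strongly convex Lipschitz loss and an entropy exponent below 2, the empirical excess risk is therefore asymptotically normal whenever the classical risk bound has the right order. We also obtain a Bartlett-corrected Wilks theorem for logistic regression when $d=o(n)$, and a normal approximation for classification over any lattice of sets.

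**Keywords** Wilks phenomenon · Normal approximation · Suprema of empirical processes · Variance lower bounds · Statistical learning

**Mathematics Subject Classification** 60F05 · 60E15 · 62G08 · 62H30

## 1 Introduction

In a smooth model with $d$ parameters, twice the logarithm of the ratio between the maximal likelihood and the likelihood of the true parameter is asymptotically $\chi^2_d$ [22]. For large $d$, this law is nearly Gaussian and its variance is proportional to its mean. Fan, Zhang and Zhang [9] took this feature, together with insensitivity to nuisance parameters, as the non-parametric form of Wilks' theorem. They established it in several models and noted that others would have to be examined one by one.

The question makes sense for any contrast. Let $\mathcal F$ be a class of predictors, and let $R$ and $R_n$ be the risk and the empirical risk associated with some loss. If $\bar f$ minimizes $R$ over $\mathcal F$, the unnormalized *empirical excess risk* is
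$$Z=n\sup_{f\in\mathcal F}\big(R_n(\bar f)-R_n(f)\big).$$
Boucheron and Massart [3] showed that, for bounded losses, $Z$ satisfies a Bernstein inequality whose variance term reflects the dimension of the model. Their results are upper bounds. They leave open whether $Z$ really fluctuates on this scale, and whether its fluctuations are Gaussian.

The distributional results we know of rely on additional structure. In smooth models, the likelihood is compared with a quadratic form [14,15,17]. This requires an error smaller than the standard deviation, which restricts the dimension. In logistic regression with Gaussian design and null parameter, the $\chi^2_d$ approximation holds when $d^{3/2}/n\to0$ and fails otherwise [4]. For monotone functions of one variable, global limit theorems use explicit descriptions of the estimator [7]. The results closest to ours are those of Goldstein, Nourdin and Peccati [11] and Han, Sen and Shen [12]. They treat arbitrary convex cones and convex sets in the Gaussian sequence model, through second-order Poincaré inequalities and the Lipschitz property of Euclidean projections. These tools are not available for general observations and losses.

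We prove a normal approximation that applies to any model. If the relative losses are bounded by 1 and $\sigma^2=\operatorname{Var}Z$, then for every $B>0$,
$$d_W(Z-\mathbb EZ,\ \sigma N)\le\kappa\Big(B+\sqrt{\Delta_B+\Lambda}+\log(e+\sigma)\Big).$$
Here $d_W$ is the Wasserstein distance, $N$ is standard Gaussian and $\kappa$ is universal. The quantity $\Lambda$ is the expected sum of the squared leverages of the observations. The quantity $\Delta_B$ measures how far the empirical risk is from growing quadratically, with curvature $1/B$, around its minimizer. Thus $Z$ is nearly Gaussian when leverages are small and the near-minimizers form a single narrow cluster. Neither condition can be dropped. The proof never approximates $\mathbb EZ$, which is why it escapes the restrictions attached to quadratic expansions.

Section 3 approximates $Z$ by a martingale and bounds its variance from both sides. Section 4 contains the main step, a concentration inequality for the conditional variances of this martingale, followed by the main result (Theorem 2).

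Section 5 deals with convex models. If the entropy exponent is $p<2$ and the excess risk has the classical order $n^{-2/(2+p)}$, then $Z$ is asymptotically normal with variance of order $n^{p/(2+p)}$. The model may be misspecified, and the sampling distribution is otherwise arbitrary. In logistic regression, rescaling by the mean extends Wilks' theorem to the whole range $d=o(n)$. Section 6 turns to the classification loss, which is neither smooth nor convex.

Throughout, $Z$ is centered at its exact mean. We do not claim that this mean is free of nuisance parameters.

## 2 Notation and background

Let $U_1,\dots,U_n,U_1',\dots,U_n'$ be independent with law $P$ on a standard Borel space $\mathcal U$, and let $P_n$ be the empirical distribution of $U_1,\dots,U_n$. Let $\mathcal H$ be a class of measurable functions with a finite envelope in $L_2(P)$. Set
$$S(h)=\sum_{i=1}^nh(U_i),\qquad Z=\sup_{h\in\mathcal H}S(h)=S(\hat h),\qquad\sigma^2=\operatorname{Var}Z.$$
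For a learning task with loss $\ell$, the *loss class* $\mathcal H$ consists of the functions $(x,y)\mapsto\ell(\bar f(x),y)-\ell(f(x),y)$. Then $0\in\mathcal H$ and $Ph\le0$ for all $h\in\mathcal H$. These two properties are not used in Sects. 3 and 4.

We assume that suprema over $\mathcal H$ are measurable and that a maximizer $\hat h$ exists for samples of every size. It need not be unique. It is chosen as a symmetric function of the observations, with $\hat h(u)$ jointly Borel in the sample and in $u$. The letter $\kappa$ denotes universal constants that may change from line to line. The distance $d_W(X,Y)$ is the supremum of $|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|$ over 1-Lipschitz functions $\varphi$.

A superscript $(i)$ means that $U_i$ has been replaced by $U_i'$. We use the Efron–Stein inequality [2] in the form
$$\operatorname{Var}F\le\sum_i\mathbb E\big(F^{(i)}-F\big)_+^2.\tag{1}$$
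It leads naturally to the seminorms $\|g\|^2=n\operatorname{Var}_P(g)$ and $\|g\|_n^2=\sum_i(g(U_i)-Pg)^2$, which satisfy
$$\|g\|^2+\|g\|_n^2=\sum_{i=1}^n\int\big(g(U_i)-g(u)\big)^2dP(u)\le2n(P_n+P)g^2.\tag{2}$$

The size of the problem is described by
$$v=\mathbb E\|\hat h\|^2,\qquad D=n\,\mathbb E(P_n-P)\hat h.$$
For a loss class, $D$ is the sum of $\mathbb EZ$ and $n$ times the expected excess risk.

**Definition 1** (*Leverage*) The leverage of the $i$th observation is the regret incurred by keeping $\hat h$ after this observation has been resampled:
$$\lambda_i=Z^{(i)}-S^{(i)}(\hat h)\ge0.$$
We set $\Lambda=\sum_i\mathbb E\lambda_i^2$.

Exchanging $U_i$ and $U_i'$ turns $\lambda_i$ into $\lambda_i'=Z-S(\hat h^{(i)})$. It also turns $a_i=(\hat h-\hat h^{(i)})(U_i)$ into $a_i'=(\hat h^{(i)}-\hat h)(U_i')$. Directly from the definitions,
$$\lambda_i+\lambda_i'=a_i+a_i'.\tag{3}$$
Since $\mathbb Ea_i=D/n$, it follows that $\sum_i\mathbb E\lambda_i=D$.

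**Definition 2** (*Curvature defect*) For $B>0$, let
$$\delta_B=\sup_{h\in\mathcal H}\Big\{\|h-\hat h\|^2+\|h-\hat h\|_n^2-B\big(Z-S(h)\big)\Big\}\ge0,\qquad\Delta_B=\mathbb E\delta_B.$$

As a benchmark, in a regular $d$-dimensional model $v$ and $D$ are of order $d$, $\Lambda$ is of order $d^2/n$, and $\Delta_B$ is negligible for a suitable constant $B$ (see Sect. 5.2).

## 3 Two-sided bounds on the variance

### 3.1 A martingale approximation

Let $\mathbb E_k$ denote conditional expectation given $U_1,\dots,U_k$. Define
$$g_k(u)=\mathbb E_k[\hat h(u)],\qquad M=\sum_{i=1}^n\big(g_{i-1}(U_i)-Pg_{i-1}\big).$$
The following proposition is a discrete analogue of the Clark–Ocone formula. When $\hat h$ is close to a fixed function, $M$ is close to a sum of independent variables, as in the linearization of del Barrio and Loubes [1]. Wilks' theorem belongs to the opposite situation, where the randomness of $g_k$ matters.

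**Proposition 1** $\mathbb E(Z-\mathbb EZ-M)^2\le\Lambda$.

*Proof* By the definition of $\lambda_i'$,
$$Z=Z^{(i)}-\hat h^{(i)}(U_i')+\hat h^{(i)}(U_i)+\lambda_i'.$$
The first two terms do not involve $U_i$, so $\mathbb E_i-\mathbb E_{i-1}$ annihilates them. Moreover $\mathbb E_i[\hat h^{(i)}(U_i)]=g_{i-1}(U_i)$. Hence
$$Z-\mathbb EZ-M=\sum_i(\mathbb E_i-\mathbb E_{i-1})\lambda_i'.$$
The summands are orthogonal, and the $i$th has second moment at most $\mathbb E\lambda_i^2$. □

### 3.2 A generic lower bound

For Gaussian processes, Chatterjee [6] showed that an abnormally small variance forces the maximizer to be unstable and produces distant near-maximizers. The next theorem adapts this principle to empirical processes.

**Theorem 1** *We always have $\sigma\le\sqrt v+\sqrt\Lambda$. If $B$ satisfies $\Delta_B\le v$, then*
$$\sigma\ge\frac12\Big(v\wedge\frac{v^2}{BD}\Big)^{1/2}-\sqrt\Lambda-\sqrt{v/n}.$$

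*Proof* By Proposition 1, $|\sigma-(\mathbb EM^2)^{1/2}|\le\sqrt\Lambda$, where
$$\mathbb EM^2=\frac1n\sum_{k=0}^{n-1}\mathbb E\|g_k\|^2.\tag{4}$$
Jensen's inequality gives $\mathbb E\|g_k\|^2\le v$, which proves the upper bound.

Let $\tilde S$ and $\tilde h$ be computed from the sample $(U_1,\dots,U_k,U'_{k+1},\dots,U_n')$. Given the first $k$ observations, $\hat h$ and $\tilde h$ are independent and identically distributed with mean $g_k$. Therefore
$$\mathbb E\|g_k\|^2=v-\tfrac12\mathbb E\|\tilde h-\hat h\|^2.$$
Since $\mathbb EZ=\mathbb E\tilde S(\tilde h)$,
$$\mathbb E[Z-S(\tilde h)]=\sum_{i>k}\mathbb E[\tilde h(U_i')-\tilde h(U_i)]=\frac{n-k}nD.$$
Definition 2 then gives $\mathbb E\|\tilde h-\hat h\|^2\le\Delta_B+BD(n-k)/n$. Thus $\mathbb E\|g_k\|^2\ge\phi(1-k/n)$, where $\phi(t)=\frac12(v-BDt)_+$. As $\phi$ is non-increasing,
$$\mathbb EM^2\ge\int_0^1\phi(t)\,dt-\frac{\phi(0)}n\ge\frac14\Big(v\wedge\frac{v^2}{BD}\Big)-\frac vn.\qquad\square$$

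## 4 Normal approximation

### 4.1 Concentration of the conditional variances

We need to show that $\|g_k\|$ is nearly deterministic. A direct use of (1) and the triangle inequality does not suffice: in a regular model it bounds $\operatorname{Var}\|g_k\|$ by a multiple of $d$, which is the order of $\|g_k\|^2$ itself.

Instead, we apply (1) to the smallest regret that can be incurred by replacing the first $k$ observations with a sample from a prescribed set. This regret plays the role of Talagrand's squared convex distance. As in the treatment of that distance in [2], its variance is bounded in terms of its mean. Regrets of constrained optimizers also appear in [5], where they locate the error of a least squares estimator.

**Proposition 2** *Let $0\le k<n$ and let $m_k$ be a median of $\|g_k\|$. For every $B>0$,*
$$\mathbb E\big(\|g_k\|-m_k\big)^2\le5\,(B^2+\Delta_B+\Lambda).$$

*Proof* We may assume $k\ge1$. Write the sample as $(x,w)$, with $x\in\mathcal U^k$, and let $\mathbb E_w$ denote integration over $w$. Put $g_x=\mathbb E_w\hat h_{x,w}$ and $\delta(x)=\mathbb E_w\delta_B(x,w)$. For $x,y\in\mathcal U^k$, define
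$$r(x,y)=\mathbb E_w\big[Z(x,w)-S_{x,w}(\hat h_{y,w})\big].$$
Then $r\ge0$ and $r(x,x)=0$. We record two properties of $r$, writing $g=g_y-g_x$.

First, apply Definition 2 to the sample $(x,w)$ and to $h=\hat h_{y,w}$. Discard the terms of $\|\cdot\|_n^2$ with index above $k$ and integrate over $w$. Jensen's inequality yields
$$\|g\|^2+\sum_{j\le k}\big(g(x_j)-Pg\big)^2\le B\,r(x,y)+\delta(x).\tag{5}$$

Second, we have $r(x,y)=\mathbb E_wZ(x,w)-\sum_{j\le k}g_y(x_j)-c(y)$, where $c(y)$ does not depend on $x$. For $j\le k$, the definition of $\lambda_j$ reads $Z^{(j)}-Z=\lambda_j+\hat h(U_j')-\hat h(x_j)$. Consequently,
$$r(x^{(j)},y)-r(x,y)=\mathbb E_w\lambda_j+g(x_j)-g(U_j').\tag{6}$$

Now let $\mathcal E\subset\mathcal U^k$ be a Borel set of probability at least $1/2$, and set
$$\Gamma(x)=\inf_{y\in\mathcal E}r(x,y).$$
This function is universally measurable, and it is square integrable by the envelope condition. Fix $x$ and $\epsilon>0$, and choose $y\in\mathcal E$ with $r(x,y)\le\Gamma(x)+\epsilon$. Then $\Gamma(x^{(j)})-\Gamma(x)$ is at most $\epsilon$ plus the right-hand side of (6). Let $\mathbb E'$ denote integration over the primed variables. By (5),
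$$\sum_{j\le k}\mathbb E'\big(g(x_j)-g(U_j')\big)^2\le B(\Gamma(x)+\epsilon)+\delta(x).$$
Letting $\epsilon\to0$, we obtain
$$\sum_{j\le k}\mathbb E'\big(\Gamma(x^{(j)})-\Gamma(x)\big)_+^2\le2\sum_{j\le k}\mathbb E'\mathbb E_w\lambda_j^2+2B\,\Gamma(x)+2\delta(x).$$
By (1),
$$\operatorname{Var}\Gamma\le2B\,\mathbb E\Gamma+2(\Delta_B+\Lambda).$$

On the other hand, $\Gamma$ vanishes on $\mathcal E$. The Cauchy–Schwarz inequality gives $(\mathbb E\Gamma)^2\le\frac12\mathbb E\Gamma^2$, that is, $(\mathbb E\Gamma)^2\le\operatorname{Var}\Gamma$. Solving the resulting quadratic inequality,
$$\mathbb E\Gamma\le2B+\sqrt{2(\Delta_B+\Lambda)}.$$

Take $\mathcal E=\{y:\|g_y\|\le m_k\}$. By (5) and the triangle inequality, $(\|g_x\|-m_k)_+^2\le B\Gamma(x)+\delta(x)$. Hence
$$\mathbb E(\|g_k\|-m_k)_+^2\le2B^2+B\sqrt{2(\Delta_B+\Lambda)}+\Delta_B\le\tfrac52(B^2+\Delta_B+\Lambda).$$
The choice $\mathcal E=\{y:\|g_y\|\ge m_k\}$ gives the same bound for the negative part. □

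### 4.2 The main result

To allow for unbounded contrasts, let $T_b=n\,\mathbb E\,P(|\hat h|-b)_+^2$. This vanishes when $\mathcal H$ is bounded by $b$.

**Theorem 2** *There is a universal constant $\kappa$ such that, for every $P$, $\mathcal H$ and $n$ as in Sect. 2 and all $B,b>0$,*
$$d_W(Z-\mathbb EZ,\ \sigma N)\le\kappa\Big(B+\sqrt{\Delta_B+\Lambda+T_b}+b\log\Big(e+\frac\sigma b\Big)\Big).$$
*In particular, along a sequence of uniformly bounded problems, $(Z-\mathbb EZ)/\sigma$ converges in distribution to $N$ provided that $\sigma\to\infty$, $\Lambda=o(\sigma^2)$, and $\Delta_B=o(\sigma^2)$ for some $B=o(\sigma)$.*

The proof rescales the increments of $M$ to make their conditional variances deterministic, a device similar to one used in continuous time in [8]. It ends with the Lindeberg argument of [16].

*Proof* Let $\varepsilon^2=B^2+\Delta_B+\Lambda+T_b$, and let $\bar g_k$ be $g_k$ clipped to $[-b,b]$. Jensen's inequality gives $\mathbb E\|g_k-\bar g_k\|^2\le T_b$. By Proposition 2, therefore,
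$$\mathbb E(\|\bar g_k\|-m_k)^2\le6\varepsilon^2.$$

Put $\xi_i=\bar g_{i-1}(U_i)-P\bar g_{i-1}$, $s_i=m_{i-1}/\sqrt n$ and $\Omega_i=\{\|\bar g_{i-1}\|>m_{i-1}/2\}$. Let $N_1,\dots,N_n$ be independent standard Gaussian variables, independent of the data, and define
$$\zeta_i=\frac{m_{i-1}}{\|\bar g_{i-1}\|}\,\xi_i\ \text{ on }\Omega_i,\qquad\zeta_i=s_iN_i\ \text{ otherwise.}$$
These are martingale differences for the filtration generated by the pairs $(U_i,N_i)$, with conditional variances $s_i^2$.

On $\Omega_i$, the conditional second moment of $\zeta_i-\xi_i$ is $(m_{i-1}-\|\bar g_{i-1}\|)^2/n$. Off $\Omega_i$, it is
$$\frac{m_{i-1}^2+\|\bar g_{i-1}\|^2}n\le\frac{5(m_{i-1}-\|\bar g_{i-1}\|)^2}n.$$
Let $\Sigma_i=\zeta_1+\dots+\zeta_i$ and $s^2=\sum_is_i^2$. With Proposition 1, we get
$$\big(\mathbb E(Z-\mathbb EZ-\Sigma_n)^2\big)^{1/2}\le\sqrt\Lambda+\sqrt{T_b}+\sqrt{30}\,\varepsilon\le7\varepsilon,\qquad|s-\sigma|\le7\varepsilon.\tag{7}$$

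Let $\varphi$ be 1-Lipschitz. Put $t_i^2=b^2+\sum_{j>i}s_j^2$ and $\varphi_i(x)=\mathbb E\varphi(x+t_iN)$. Then $\|\varphi_i'''\|_\infty\le\mathbb E|N^2-1|/t_i^2\le1/t_i^2$, and
$$\mathbb E\varphi_i(\Sigma_i)-\mathbb E\varphi_{i-1}(\Sigma_{i-1})=\mathbb E\big[\varphi_i(\Sigma_{i-1}+\zeta_i)-\varphi_i(\Sigma_{i-1}+s_iN_i)\big].$$
Only $\Omega_i$ contributes to the right-hand side. This event is empty unless $s_i\le2b$, and on it $|\zeta_i|\le4b$. The first two conditional moments of $\zeta_i$ and $s_iN_i$ agree. When $s_i\le 2b$, Taylor's formula therefore bounds the absolute value of the right-hand side by
$$2b\,\frac{s_i^2}{t_i^2}\le6b\log\frac{t_{i-1}^2}{t_i^2},$$
where we used $x\le3\log(1+x)$ on $[0,4]$.

Finally, $\|\varphi_n-\varphi\|_\infty\le b$ and $|\varphi_0(0)-\mathbb E\varphi(sN)|\le b$. Summing over $i$ gives
$$d_W(\Sigma_n,sN)\le2b+12b\log(1+s/b).$$
The theorem follows from (7), since $s\mapsto b\log(1+s/b)$ is 1-Lipschitz. □

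*Remark 1* The curvature condition cannot be dropped. Let $\mathcal H=\{0,h\}$, where $h(U_1)$ is a symmetric sign. Then $\lambda_i\le2$, and $\lambda_i=0$ unless $|S(h)|\le2$. So $\Lambda=O(\sqrt n)=o(\sigma^2)$. Yet $Z/\sqrt n$ converges in distribution to $N_+$.

*Remark 2* The leverage condition cannot be dropped either. Let $P$ be uniform on $[-1,1]$, and let $\mathcal H$ consist of the functions
$$h_y=\mathbb 1_{\{y_1,\dots,y_n\}}+\frac{|y_1+\dots+y_n|}{4n},\qquad y\in[-1,1]^n.$$
Write $U=(U_1,\dots,U_n)$. Almost surely, if $y$ misses $j$ sample points, then $S(h_U)-S(h_y)\ge j/2$, while $\|h_y-h_U\|=0$ and $\|h_y-h_U\|_n^2=j$. Hence $\hat h=h_U$ and $\Delta_2=0$. Yet $Z=n+|\sum_iU_i|/4$ is not asymptotically normal.

*Remark 3* Tests of composite hypotheses involve the difference $Z-Z^0$ of the suprema over two classes. Theorem 2 holds for this difference, with $\sigma^2=\operatorname{Var}(Z-Z^0)$ and with $\Delta_B$, $\Lambda$ and $T_b$ summed over the two classes. Indeed, replace $g_k$ by $g_k-g_k^0$, replace $r$ by $r+r^0$, and clip at $2b$. Summing (5) and (6) over the two classes changes only the numerical constants.

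## 5 Application: convex models

### 5.1 Bounded contrasts

**Assumption 1** (*Convexity*) The loss class $\mathcal H$ is bounded by 1. There is $B_0\ge1$ such that, for all $h,h'\in\mathcal H$, some $h''\in\mathcal H$ satisfies pointwise
$$2h''\ge h+h'+(h-h')^2/B_0.$$

Up to a rescaling of the loss, this holds when $\mathcal F$ is convex and uniformly bounded and the loss is Lipschitz and strongly convex in its first argument on the range of $\mathcal F$. Bounded least squares is an example. It also holds for maximum likelihood over a convex set of densities with bounded log-ratios, because
$$2\log\frac{e^h+e^{h'}}2=h+h'+2\log\cosh\frac{h-h'}2.$$

Let $\mathcal N_n(\epsilon)$ be the largest $\epsilon$-covering number of $\mathcal H$ for the supremum distance on $n$ points, and put
$$J=1+\int_{1/\sqrt n}^1\sqrt{\log\mathcal N_n(\epsilon)}\,d\epsilon.$$

**Theorem 3** *Under Assumption 1, let $\rho=J+J^{1/2}D^{1/4}$. There is a constant $C$, depending only on $B_0$, such that*
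$$d_W(Z-\mathbb EZ,\ \sigma N)\le C\rho,\qquad\frac v{C\sqrt D}-C\rho\le\sigma\le\sqrt v+C\rho.$$

*Proof* Taking $h'=\hat h$ in Assumption 1 and using $S(h'')\le Z$ gives
$$nP_n(h-\hat h)^2\le B_0\big(Z-S(h)\big).\tag{8}$$
Taking $h'=0$ and using $Ph''\le0$ gives $Ph^2\le-B_0Ph$. Together with (8) at $h=0$, this shows that
$$v\le n\,\mathbb E(P_n+P)\hat h^2\le B_0D.\tag{9}$$

Let $\mathcal G=\{h-h'+c:h,h'\in\mathcal H,\ |c|\le2\}$. Lemma 1(i) in the appendix, with $\eta=1/3$, provides a random variable $\Theta\ge0$ with $\mathbb E\Theta\le\kappa J^2$ such that, for all $g\in\mathcal G$,
$$nPg^2\le2nP_ng^2+\Theta,\qquad nP_ng^2\le2nPg^2+\Theta.\tag{10}$$
Combining (2), (8) and (10), we get $\Delta_{6B_0}\le\kappa J^2$.

We turn to the leverages. By (3), $\Lambda\le4n\mathbb Ea_1^2$. Let $h_-$ be the maximizer for the sample $U_2,\dots,U_n$. Then
$$0\le Z-S(h_-)\le\hat h(U_1)-h_-(U_1)\le2.$$
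In particular, $a_1\ge(h_--\hat h^{(1)})(U_1)$. The function $h_--\hat h^{(1)}$ is independent of $U_1$ and distributed as $h_--\hat h$. Hence, by (8) and (10),
$$n\mathbb E(a_1)_-^2\le n\,\mathbb EP(h_--\hat h)^2\le4B_0+\mathbb E\Theta\le CJ^2.\tag{11}$$

For the positive part, let $q(x)=x|x|$. For all real $x$ and $y$,
$$\tfrac12(x-y)_+^2\le q(x)-q(y)+(|x|+|y|)(x-y)_-.$$
Apply this with $x=\hat h(U_1)$ and $y=\hat h^{(1)}(U_1)$. By symmetry, (9), (11) and the Cauchy–Schwarz inequality,
$$\tfrac n2\mathbb E(a_1)_+^2\le n\,\mathbb E(P_n-P)q(\hat h)+CJ\sqrt D.$$
By Lemma 1(i) and (9), the first term on the right is at most $\eta B_0D+\kappa J^2/\eta$ for every $\eta>0$. Optimizing over $\eta$ gives
$$\Lambda\le C(J^2+J\sqrt D)\le C\rho^2.$$

Theorem 1 now gives the upper bound on $\sigma$. In view of (9), it also gives the lower bound when $v\ge\Delta_{6B_0}$. Otherwise $v/\sqrt D\le\sqrt{B_0v}\le CJ$, and the lower bound is trivial. Finally, apply Theorem 2 with $B=6B_0$ and $b=1$, noting that $\log(e+\sigma)\le1+\sqrt\sigma\le C\rho$. □

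**Assumption 2** (*Entropy*) There are $A_0>0$ and $0<p<2$ such that, for every finitely supported probability $Q$ and every $\epsilon\le1$, the class $\mathcal H$ can be covered by $\exp(A_0\epsilon^{-p})$ balls of radius $\epsilon$ in $L_2(Q)$.

**Corollary 1** *Suppose that Assumptions 1 and 2 hold, and let $d_n=n^{p/(2+p)}$. Suppose that $D\ge c\,d_n$ for some $c>0$. Then, for $n\geq n_0$,*
$$C^{-1}d_n\le\operatorname{Var}Z\le Cd_n,\qquad d_W\Big(\frac{Z-\mathbb EZ}\sigma,\ N\Big)\le C\,\frac{\sqrt{\log n}}{d_n^{1/4}},$$
*where $C$ and $n_0$ depend only on $A_0$, $B_0$, $p$ and $c$.*

*Proof* Let $\operatorname{fat}(\epsilon)$ be the fat-shattering dimension of $\mathcal H$. By the Varshamov–Gilbert lemma, an $\epsilon$-shattered set of size $k$ carries $e^{k/\kappa}$ functions that are $\epsilon$-separated in $L_2$ of its uniform measure. Thus $\operatorname{fat}(\epsilon)\le C\epsilon^{-p}$. Alon et al. [23] proved that
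$$\log\mathcal N_n(\epsilon)\le\kappa\big(1+\operatorname{fat}(\epsilon/\kappa)\big)\log^2(2n/\epsilon).$$
It follows that $J\le C\log n$.

By (10), $\mathbb E\|\hat h\|_n^2\le2v+\kappa J^2$. Lemma 1(ii) then gives, for every $\eta>0$,
$$D\le\eta(3v+\kappa J^2)+C\eta^{-(2-p)/(2+p)}d_n.$$
Taking $\eta=1/(6B_0)$ and using (9), we get $D\le Cd_n$. Taking $\eta$ so large that the last term is at most $cd_n/2$, we get $v\ge d_n/C$ for large $n$. So $v$ and $D$ are both of order $d_n$, while $\rho\le Cd_n^{1/4}\sqrt{\log n}$. Theorem 3 completes the proof. □

*Remark 4* The hypothesis $D\ge cd_n$ holds if $\mathbb EZ\ge cd_n$, or if the expected excess risk is at least $cn^{-2/(2+p)}$. It says that the usual entropy bound has the right order. The variance bound of [3] is also of order $d_n$ in the absence of model bias, so it is then sharp.

*Remark 5* The hypothesis is easy to check in least squares regression. Let $X$ be uniform on $[0,1]^m$ and $Y=f^*(X)+\xi$, with independent, bounded, centered and non-degenerate noise. Suppose that $\mathcal F$ contains all the functions $f^*+\sum_{j\le k}\pm\phi_j$, where the $\phi_j$ have disjoint supports and $\|\phi_j\|_\infty^2\le nP\phi_j^2=a$. Choosing the best signs and comparing second and fourth moments gives, before rescaling the loss,
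$$\mathbb EZ\ge\sum_{j\le k}\Big(2\,\mathbb E\Big|\sum_i\xi_i\phi_j(X_i)\Big|-a\Big)\ge k(c\sqrt a-a).$$
Rescaled smooth bumps provide such functions, with $k\asymp d_n$ and $a$ a small constant, in each of the following cases:

- Hölder balls of smoothness $s>m/2$ ($p=m/s$), with $f^*$ interior to the ball;
- balls of functions of bounded variation on $[0,1]$ ($p=1$), with $f^*$ interior to the ball;
- non-decreasing functions from $[0,1]$ to $[-1,1]$ ($p=1$), when $\|f^*\|_\infty<1$ and $\inf(f^*)'>0$.

### 5.2 Logistic regression

We now return to Wilks' own setting. Let $X\in\mathbb R^d$ satisfy $\mathbb EXX^\top=I$, and suppose that $\langle X,u\rangle$ has sub-Gaussian norm at most $K$ for every unit vector $u$. Let $\psi(t)=\log(1+e^t)$. Given $X$, let $Y$ be Bernoulli with mean $\psi'(\langle X,\theta^*\rangle)$, where $|\theta^*|\le K$. Let $L$ be twice the log-likelihood ratio of $\mathbb R^d$ against $\theta^*$.

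**Theorem 4** *If $K$ is fixed, $d\to\infty$ and $d/n\to0$, then $\mathbb EL\sim d$, $\operatorname{Var}L\sim2d$ and*
$$d_W\Big(\frac{L-\mathbb EL}{\sqrt{\operatorname{Var}L}},\ N\Big)=O\Big(\frac1{\sqrt d}+\sqrt{\frac dn}\Big).$$
*In particular, the Kolmogorov distance between the Bartlett-corrected statistic $dL/\mathbb EL$ and $\chi^2_d$ tends to zero.*

This concerns the test of all $d$ coordinates. For tests of a fixed number of coordinates, see [19].

*Proof* Constants $c,C$ depend only on $K$. Let $\mathcal H=\{h_t:|t|\le1\}$, where
$$h_t(x,y)=y\langle x,t\rangle-\psi(\langle x,\theta^*+t\rangle)+\psi(\langle x,\theta^*\rangle).$$
Note that $|h_t-h_{t'}|\le|\langle x,t-t'\rangle|$. Write $\hat h=h_{\hat t}$, and let $G$ be the gradient of $t\mapsto S(h_t)$ at 0.

*Localization.* By the Paley–Zygmund and Markov inequalities, the sets
$$\{x:|\langle x,u\rangle|\ge1/2,\ |\langle x,\theta^*+t\rangle|\le C\},\qquad|u|=1,\ |t|\le1,$$
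have probabilities bounded away from zero for a suitable $C$. They form a VC class of dimension $O(d)$, so their empirical frequencies are uniformly bounded away from zero outside an event of exponentially small probability. Together with standard sub-Gaussian bounds [21], this gives an event $\Omega$, of probability at least $1-Ce^{-n/C}$, on which
$$P_nXX^\top\preceq2I,\qquad-\nabla_t^2S(h_t)\succeq cnI\ \text{ for }|t|\le1,\qquad|G|<cn.$$
On $\Omega$ we have $|\hat t|\le|G|/(cn)<1$, and so $L=2Z$ by concavity. All the variables below have moments that are polynomial in $n$. This includes $L$, which is at most $-2$ times the log-likelihood at $\theta^*$. The complement of $\Omega$ therefore contributes only exponentially small errors, which we omit. In particular, $\mathbb E|\hat t|^6\le C(d/n)^3$.

*Normal approximation.* On $\Omega$, $Z-S(h_t)\ge cn|t-\hat t|^2/2$. By (2), $\delta_B=0$ on $\Omega$ for $B=12/c$. By (3),
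$$\tfrac{cn}2|\hat t^{(i)}-\hat t|^2\le\lambda_i+\lambda_i'\le(|X_i|+|X_i'|)\,|\hat t^{(i)}-\hat t|.\tag{12}$$
Hence $\lambda_i\le C(|X_i|+|X_i'|)^2/n$ and $\Lambda\le Cd^2/n$. Since $v\le n\mathbb E|\hat t|^2\le Cd$, Theorem 1 gives $\sigma\le C\sqrt d$. With $b=(d/n)^{1/4}$,
$$T_b\le nb^{-4}\,\mathbb EP\hat h^6\le Cd^2/n,\qquad b\log(e+\sigma/b)\le\kappa(b+b^{2/3}\sigma^{1/3})\le C(1+d/\sqrt n).$$
Theorem 2 yields $d_W(Z-\mathbb EZ,\sigma N)\le C(1+d/\sqrt n)$.

*Mean and variance.* The vector $\hat t^{(i)}$ is independent of $X_i$, so (12) implies $\mathbb E\langle X_i,\hat t\rangle^4\le C(d/n)^2$. Let $I_0=\operatorname{Cov}(G)/n$ be the Fisher information. It satisfies $I_0\succeq cI$ by the argument used for localization. Its empirical version $\hat I=P_n[\psi''(\langle X,\theta^*\rangle)XX^\top]$ satisfies $\mathbb E\|\hat I-I_0\|_{\rm op}^4\le C(d/n)^2$ [21]. On $\Omega$, the likelihood equation reads
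$$G=n\hat I\hat t+\sum_ir_iX_i,\qquad|r_i|\le\langle X_i,\hat t\rangle^2,$$
and $|\sum_ir_iX_i|^2\le2n\sum_ir_i^2$. With $t^\circ=I_0^{-1}G/n$, it follows that
$$\mathbb E|\hat t-t^\circ|^2\le C(d/n)^2.$$
The same equation and Taylor's formula give $2Z=\langle G,\hat t\rangle+O(\sum_i|\langle X_i,\hat t\rangle|^3)$. Since $\mathbb E\langle G,t^\circ\rangle=d$, we get $\mathbb EL=d+O(d\sqrt{d/n})$.

Finally, let $h^\circ(x,y)=(y-\psi'(\langle x,\theta^*\rangle))\langle x,t^\circ\rangle$. Then
$$\mathbb E\|\hat h-h^\circ\|^2\le Cn\,\mathbb E\big(|\hat t-t^\circ|^2+|\hat t|^4\big)\le Cd^2/n,\qquad\mathbb E\|\mathbb E_kh^\circ\|^2=kd/n.$$
By (4) and Proposition 1, $\sigma=\sqrt{d/2}+O(d/\sqrt n)$. This proves the first assertions. The last one follows because $dL/\mathbb EL$ and $\chi_d^2$, centered at $d$ and divided by $\sqrt{2d}$, both converge in distribution to $N$. □

## 6 Application: classification with lattices of sets

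Let $Y\in\{0,1\}$, and identify a classifier with the set $A$ on which it predicts 1. Suppose that the class $\mathcal A$ of these sets is closed under finite unions and intersections. Monotone classifiers on any partially ordered set are an example. Give false positives a cost $\tau\in(0,1)$ and false negatives a cost $1-\tau$. The loss class consists of the functions $h_A=(y-\tau)(\mathbb 1_A-\mathbb 1_{\bar A})(x)$, where $\bar A$ minimizes the risk.

For every real $\tau$, let $\hat A_\tau$ maximize $S_\tau(A)=\sum_i(Y_i-\tau)\mathbb 1_A(X_i)$, and let $F(\tau)=\mathbb EP_n(\hat A_\tau)$. With independent symmetric signs $\epsilon_i$, put
$$\mathcal R=1+\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\epsilon_i\mathbb 1_A(X_i)\Big|,\qquad K_\tau=1\vee\sup_{\eta>0}\frac{F(\tau-\eta)-F(\tau+\eta)}\eta.$$

**Proposition 3** *For every distribution $P$ and every $\tau\in(0,1)$,*
$$d_W(Z-\mathbb EZ,\ \sigma N)\le\kappa\big((K_\tau n)^{1/3}+\sqrt{\mathcal R}\big),\qquad\sigma\ge\frac1\kappa\Big(v\wedge\frac{v^3}{K_\tau nD}\Big)^{1/2}-\kappa\sqrt{\mathcal R}.$$
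*For $t\ge1$, the set $\{\tau:K_\tau>t\}$ has Lebesgue measure at most $\kappa/t$.*

*Proof* We use a quantitative form of Topkis' monotonicity argument [20]. Write $|A|=nP_n(A)$, $\hat A=\hat A_\tau$, $A_\pm=\hat A_{\tau\mp\eta}$ and $\gamma(A)=S_\tau(\hat A)-S_\tau(A)$. Comparing $A_+$ with $A\cup A_+$ at level $\tau-\eta$ gives
$$\eta|A\setminus A_+|\le-S_\tau(A\setminus A_+)=S_\tau(A\cap A_+)-S_\tau(A)\le\gamma(A).$$
Symmetrically, $\eta|A_-\setminus A|\le\gamma(A)$. Taking $A=\hat A$ shows that $A_-\subset\hat A\subset A_+$ on the sample. Thus $F$ is non-increasing with values in $[0,1]$, and the last assertion is the Hardy–Littlewood maximal inequality. Moreover,
$$|A\triangle\hat A|\le2\gamma(A)/\eta+|A_+|-|A_-|.$$

Since $\mathbb 1_{A\triangle\hat A}=\mathbb 1_{A\cup\hat A}-\mathbb 1_{A\cap\hat A}$, we have
$$nP(A\triangle\hat A)\le|A\triangle\hat A|+2n\sup_{A'\in\mathcal A}|(P_n-P)(A')|.$$
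Also $|h_A-\hat h|\le\mathbb 1_{A\triangle\hat A}$. By (2) and symmetrization,
$$\Delta_{8/\eta}\le4K_\tau n\eta+8\mathcal R.$$
By (3), $\lambda_i\le2$, so $\Lambda\le2D$. Symmetrization and contraction give $D\le2\mathcal R$.

The first bound follows from Theorem 2 with $b=1$ and $\eta=(K_\tau n)^{-1/3}$, since $\sigma\le\kappa\sqrt n$. The second is trivial if $v<16\mathcal R$. Otherwise it follows from Theorem 1 with $\eta=v/(8K_\tau n)$. □

*Remark 6* The term $n^{1/3}$ cannot be improved. For half-lines and a smooth regression function crossing $\tau$ with positive slope, $n^{-1/3}Z$ converges to the maximum of a Brownian motion with parabolic drift [13], which is not Gaussian.

The proposition shows how this behavior disappears in higher dimension. If $\mathcal A$ has VC dimension $V$, then $\mathcal R\le\kappa\sqrt{nV}$. Suppose that $K_\tau=O(1)$, and that $v\asymp n^{2/3}V^{1/3}$ and $D\asymp n^{1/3}V^{2/3}$, which are the cube-root orders. Then, for $1\ll V\ll n$, we have $\sigma^2\asymp v$, and the standardized empirical excess risk is within $O(V^{-1/6}+(V/n)^{1/12})$ of $N$.

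## Appendix: Two empirical process bounds

The following estimates use standard methods. Versions of (i) appear in [10,18].

**Lemma 1** *Let $\mathcal H$ contain 0 and be bounded by 1. Let $\mathcal G$, $J$ and $d_n$ be as in Sect. 5.1, and let $\eta>0$.*

(i) *For $q(x)=x^2$ and for $q(x)=x|x|$,*
$$n\,\mathbb E\sup_{g\in\mathcal G}\Big\{|(P_n-P)q(g)|-\eta(P_n+P)g^2\Big\}\le\kappa J^2/\eta.$$

(ii) *Under Assumption 2, there is $C$, depending only on $A_0$ and $p$, such that*
$$\mathbb E\sup_{h\in\mathcal H}\Big\{n(P_n-P)h-\eta\big(\|h\|^2+\|h\|_n^2\big)\Big\}\le C\eta^{-(2-p)/(2+p)}d_n.$$

*Proof* The left-hand side of (ii) is bounded by an expression of the same form as in (i), with $q(x)=x$ and with $g$ ranging over the functions $h-Ph$. In both cases, replace $P$ by the empirical distribution of the primed sample using Jensen's inequality, and exchange each pair $(U_i,U_i')$ at random. The quadratic term is invariant under these exchanges. The expectation is therefore at most $2\,\mathbb E\sup_{t>0}(Y(t)-\eta t^2)$, where
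$$Y(t)=\sup\Big\{\Big|\sum_i\epsilon_iq(g(U_i))\Big|:\ nP_ng^2\le t^2\Big\}.$$

Suppose that $(\mathbb EY(t)^3)^{1/3}\le\alpha t^\beta$ for all $t>0$, with $0<\beta\le1$. Define $t_0$ by $\alpha t_0^\beta=\eta t_0^2$, and let $t_j=2^jt_0$. Using $(y-a)_+\le y^3/a^2$,
$$\mathbb E\sup_{t>0}\big(Y(t)-\eta t^2\big)\le\mathbb EY(t_0)+\sum_{j\ge1}\mathbb E\big(Y(t_j)-\eta t_j^2/4\big)_+\le17\,\alpha^{\frac2{2-\beta}}\eta^{-\frac\beta{2-\beta}}.\tag{13}$$
It remains to bound $Y(t)$ by Dudley's entropy integral, conditionally on the sample. This bound also holds in $L_3$, by sub-Gaussian chaining [2,21].

In case (i), $|q(x)-q(y)|\le(|x|+|y|)|x-y|$. If $nP_ng^2$ and $nP_ng'^2$ are at most $t^2$, the vectors $(q(g(U_i)))_i$ and $(q(g'(U_i)))_i$ are thus within Euclidean distance $2t\max_i|(g-g')(U_i)|$. For $\epsilon\le1$, these vectors can be split into $\mathcal N_n(\epsilon)^2\lceil2/\epsilon\rceil$ sets of diameter at most $12t\epsilon$. Stop the chaining at $\epsilon$ of order $n^{-1/2}$, where the remainder is at most $\kappa t$ by the Cauchy–Schwarz inequality. Then (13) applies with $\alpha=\kappa J$ and $\beta=1$.

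In case (ii), the centered functions satisfy Assumption 2 with another constant. The entropy integral is at most
$$C\int_0^t(s/\sqrt n)^{-p/2}\,ds\le C'n^{p/4}t^{1-p/2}.$$
So (13) applies with $\alpha=C'n^{p/4}$ and $\beta=1-p/2$. □
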